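\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bG}{{\boldsymbol G}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bc}{{\boldsymbol c}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\br}{{\boldsymbol r}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bV}{{\boldsymbol V}}
\newcommand{\bbeta}{{\boldsymbol \beta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}

\begin{document}

\title{A Kernel Quotient Machine: Learning Deep Tanh Networks\\
at the Minimax Exponent with One Convex Program}
\author{Claude}
\date{Autonomous unpublished manuscript}
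\maketitle

\begin{abstract}
The kernel-expanded neural network of Sun and Liang places a small network on top of an infinite dimensional feature map. It was designed so that convex computations would reach the global optimum and quantify its uncertainty. We show that for the tanh activation, and for meromorphic activations in general, one convex quadratic program attains the error exponent of that optimum. The program fits a quotient of two kernel machines. For every network of fixed size and bounded weights, of any depth, its mean squared error is $n^{-1/2+o(1)}$, uniformly over all input distributions and input dimensions. The exponent $1/2$ is minimax, and the program is told nothing about the network. In contrast, the exponent of support vector regression tends to zero as the weights grow, whatever its kernel. The same happens to every efficient statistical query algorithm once the width is of order $\log n$. A local version of the program has an error bar at every test point and for every design, equal to a Gaussian process standard deviation times $n^{o(1)}$. The results rest on an approximation theorem: a deep meromorphic network is, to accuracy $\Delta$, a quotient of two kernel functions of norm $\Delta^{-o(1)}$.
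\end{abstract}

\section{Introduction}

The statistical theory of neural networks mostly describes a global minimizer of a regularized loss, while training algorithms are only known to find stationary points. \citet{SunLiang2022} proposed to close this gap with the kernel-expanded neural network (KNN), whose first hidden layer consists of a few kernel machines, and with its stochastic version K-StoNet, which is trained by imputation and convex regressions. They showed that the full-rank critical points of the unpenalized training loss are global minima, and remarked that regularization might destroy this property. Their convergence theorem relies on the conditions of \citet{Liang2018}, among them that the underlying EM map is a contraction; see also \citet{SunLiang2025}. The question behind the proposal has therefore remained open. Can convex computations predict as accurately as the regularized global optimum, and can they say how accurate they are?

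The question has to be answered without distributional assumptions, because one has no control over the law of an infinite dimensional feature vector. This excludes the algorithms for Gaussian inputs, such as those of \citet{CKM2021} and \citet{Zheng2026}. The benchmark is a mean squared error of order $n^{-1/2}$, which the norm-constrained global optimum attains in every dimension \citep{BM2002}. Efficient algorithms are known to attain it for a single monotone unit \citep{KKKS2011}, and for deep networks with entire activation functions, which lie in a reproducing kernel Hilbert space (RKHS) \citep{ZLJ2016}. The tanh and sigmoid functions have poles, and the usual remedy is to approximate them by polynomials \citep{SSS2011,GKKT2017,KW2025}. In this way \citet{GK2019} learned, in polynomial time, a layer of sigmoids that feeds one monotone unit. However, a unit with weights of norm $R$ needs a polynomial of degree about $R\log(1/\Delta)$ for accuracy $\Delta$. The exponent of $n$ in the resulting risk bounds thus decays with $R$.

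This paper introduces the kernel quotient machine (KQM), which does not have this defect. The KQM models the regression function as $P/Q$, with $P$ and $Q$ in one fixed RKHS. The denominator absorbs the singularities of the network. From the second hidden layer on, these include essential singularities, so no exact quotient exists in general. We prove that quotients of accuracy $\Delta$ nevertheless exist with norm $\Delta^{-o(1)}$, at every depth. Since the moment condition $\mE\{YQ(X)-P(X)\mid X\}=0$ is linear in $(P,Q)$, such a quotient can be fitted by convex programming. {\it Consequently, for tanh networks of fixed size, one quadratic program in $2n$ variables attains the minimax exponent under every input distribution. Neither this exponent nor the size of the program depends on the depth, the widths or the weights.} The constants do depend on them, and they are large. We also show that the limit on the width cannot be removed for statistical query algorithms, and we treat the softplus activation by a slower algorithm.

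Several ingredients have earlier sources. That single-valued functions with small singular sets admit faster than geometric rational approximation is classical \citep{Gonchar1972,Pommerenke1973,Sadullaev1984}. We need a version that is uniform over the weights, holds in infinite dimension, and keeps the denominator positive and of small norm. Our proof adjoins inverses to a Banach algebra in the manner of \citet{Arens1958}. Clearing the denominator to fit a rational function goes back to \citet{Levy1959}, and our criterion is a kernel moment restriction as in \citet{MJK2020}. Rational approximation was used by \citet{KS2008} to learn intersections of halfspaces from noiseless labels.

Section \ref{sec:model} presents the approximation theorem, the KQM and its risk bound. Section \ref{sec:examples} works out two examples, which give explicit constants and lower bounds. Section \ref{sec:uq} constructs the error bars, and Section \ref{sec:discussion} discusses what remains open. The proofs are collected in the Appendix.

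\section{A Kernel Quotient Machine}\label{sec:model}

\subsection{A Kernel-Expanded Neural Network as a Quotient}

Let $K$ be a measurable kernel on a set $\cX$, with $K(x,x)\le1$ and with a feature map $\phi$ into a separable Hilbert space. The radial basis function (RBF) kernel is the main example. The linear kernel on the unit ball gives ordinary neural networks. A KNN with $h$ hidden layers computes
\begin{equation}\label{eq:knn}
\begin{split}
\bV_1&=\bb_1+\bbeta\phi(x),\\
\bV_i&=\bb_i+\bw_i\Psi(\bV_{i-1}),\quad i=2,\ldots,h,\\
f(x)&=b_{h+1}+\bw_{h+1}\Psi(\bV_h),
\end{split}
\end{equation}
where $\Psi$ applies the activation function of each unit to its coordinate.

\begin{assump}\label{ass:net}
(i) For some $R\ge1$, every row of $\bbeta$ has Hilbert norm at most $R$, every row of every $\bw_i$ has $\ell_1$-norm at most $R$, and every bias lies in $[-R,R]$;
(ii) the activation functions come from a fixed finite list of quotients $\psi=\psi_1/\psi_2$, where $\psi_1$ and $\psi_2$ are entire and real on $\mR$, and $\psi_2>0$ on $\mR$;
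(iii) $\psi_2\equiv1$ for all but at most $u$ hidden units.
\end{assump}

Let $\cF$ denote the class of these networks, for given $h$, $u$, $R$ and list. Assumption \ref{ass:net}-(ii) holds for tanh, sigmoid, SiLU and Mish, and with $\psi_2\equiv1$ for GELU, erf and polynomials. By (iii), only the units whose activation has poles are limited in number. There is no condition on the ranks of the weight matrices, and the network need not be pyramidal or identifiable.

Following \citet{SSS2011}, we work with the kernel
\begin{equation}\label{eq:G}
G(x,x')=\frac1{2-K(x,x')}=\sum_{j\ge0}2^{-j-1}K(x,x')^j .
\end{equation}
Let $\cG$ be its RKHS, with norm $\|\cdot\|$, and write $G_x=G(x,\cdot)$. Then $0<\|G_x\|\le1$, and the constant function has $\|1\|\le\sqrt2$. Let $\cM$ be the set of functions $F$ such that multiplication by $F$ is a bounded operator on $\cG$, and let $\|F\|_\cM$ be the operator norm. It is standard that $\cM$ is a commutative Banach algebra, and that $\|F\|_\cM\le c$ if and only if $\{c^2-F(x)F(x')\}G(x,x')$ is positive semidefinite \citep[Chapter 2]{AM2002}. It follows that
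\begin{equation}\label{eq:mult}
\sup_x|F(x)|\le\|F\|_\cM,\qquad \|F\|\le\sqrt2\,\|F\|_\cM,\qquad
\|\langle\beta,\phi(\cdot)\rangle\|_\cM\le\sqrt2\,\|\beta\| .
\end{equation}
For the last bound, take $F=\langle\beta,\phi\rangle$ with $\|\beta\|\le1$. Then $K-F\otimes F$ is positive semidefinite, and so is $(2-F\otimes F)G=1+(K-F\otimes F)G$.

We say that a function $f$ has a {\it $(B,\Delta)$-quotient} if there are $P_*,Q_*\in\cM$ with
\begin{equation}\label{eq:quot}
\|P_*\|_\cM\le B,\qquad\|Q_*\|_\cM\le B,\qquad \inf_x Q_*(x)\ge1,\qquad
\sup_x\Big|f(x)-\frac{P_*(x)}{Q_*(x)}\Big|\le\Delta .
\end{equation}

\begin{theorem}\label{thm:quot}
Suppose Assumption \ref{ass:net} holds, and let $\delta>0$. There is a constant $C$, depending only on $\delta$, $h$, $u$, $R$ and the list of activations, such that every $f\in\cF$ has a $(C\Delta^{-\delta},\Delta)$-quotient for every $\Delta\in(0,1]$.
\end{theorem}

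Replacing each activation by a rational function does not prove Theorem \ref{thm:quot} at every depth, because the degrees multiply from layer to layer. The proof instead chooses one denominator for each unit with poles, and this choice does not depend on $\Delta$. The whole network is then an exact power series in the reciprocals of these denominators. The denominators can be chosen so that the series converges as fast as we wish, relative to their size. It is truncated once, at the output.

\subsection{The Training Algorithm}

\begin{assump}\label{ass:data}
(i) The pairs $(X_i,Y_i)$, $i=1,\ldots,n$, are independent copies of $(X,Y)$;
(ii) $f_0(x)=\mE(Y\mid X=x)$ satisfies $|f_0|\le1$;
(iii) $\mE[\{Y-f_0(X)\}^4\mid X]\le\sigma^4$.
\end{assump}

The law $\mu$ of $X$ is arbitrary. The noise may depend on $X$, so binary responses are included. Algorithm \ref{alg:kqm} defines the KQM.

\begin{algorithm}[htbp]
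\caption{The kernel quotient machine}\label{alg:kqm}
{\bf Input}: the sample, the kernel $K$, and $\lambda>0$ (by default $\lambda=n^{-1/2}$).

{\bf STEP 1. Convex fitting}: Let $(\hat P,\hat Q)\in\cG\times\cG$ minimize
\begin{equation}\label{eq:qp}
\Big\|\frac1n\sum_{i=1}^n\{Y_iQ(X_i)-P(X_i)\}\,G_{X_i}\Big\|^2+\lambda^2\big(\|P\|^2+\|Q\|^2\big)
\end{equation}
subject to $Q(X_i)\ge1$ for $i=1,\ldots,n$.

{\bf STEP 2. Prediction}: If $\hat Q(x)\ge1/2$, let $\hat f(x)$ be $\hat P(x)/\hat Q(x)$ clipped to $[-1,1]$. Otherwise let $\hat f(x)=0$.
\end{algorithm}

Some comments on the algorithm are in order.
\begin{itemize}
\item By the representer theorem, $\hat P=\sum_ia_iG_{X_i}$ and $\hat Q=\sum_ic_iG_{X_i}$. Let $\bG$ be the Gram matrix and $\br=\mathrm{diag}(Y_1,\ldots,Y_n)\bG\bc-\bG\ba$. Step 1 minimizes
\[
n^{-2}\br^T\bG\br+\lambda^2(\ba^T\bG\ba+\bc^T\bG\bc)\quad\text{subject to}\quad\bG\bc\ge{\boldsymbol 1}.
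\]
This is a convex quadratic program with $2n$ variables, as is one support vector regression (SVR). It is feasible because $1\in\cG$.
\item An exact solution is not needed. A feasible point whose objective is at most twice the minimum obeys the same bounds with other constants.
\item The architecture, the activation functions and $R$ are not inputs.
\end{itemize}

\begin{lemma}\label{lem:oracle}
Suppose Assumption \ref{ass:data} holds, $n^{-1/2}\le\lambda\le1$, and $f_0$ has a $(B,\lambda)$-quotient. Then $\mE\|\hat f-f_0\|_{L^2(\mu)}^2\le C(1+\sigma)^3B^4\lambda$ for an absolute constant $C$.
\end{lemma}

Step 1 makes the residual $f_0\hat Q-\hat P$ nearly orthogonal to $\cG$. The residual need not have a small norm in $\cG$, so it cannot be tested against itself. Its product with $Q_*$, however, is close to $P_*\hat Q-Q_*\hat P$, which does. Since $Q_*$ is positive, testing against this function bounds the squared residual. Together with Theorem \ref{thm:quot}, this gives the main result.

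\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:net} and \ref{ass:data} hold, $f_0\in\cF$, and $\lambda=n^{-1/2}$. Then, for every $\delta>0$ and every $n$,
\begin{equation}\label{eq:main}
\mE\|\hat f-f_0\|_{L^2(\mu)}^2\le C\,n^{-1/2+\delta}.
\end{equation}
The constant depends only on $\delta$, $\sigma$, $h$, $u$, $R$ and the list of activations. It does not depend on $\cX$, $K$ or $\mu$. More generally, if $n^{-1/2}\le\lambda\le1$ and $\sup_x|f_0(x)-f(x)|\le\lambda/2$ for some $f\in\cF$, then the risk is at most $C\lambda^{1-\delta}$.
\end{theorem}

Indeed, Theorem \ref{thm:quot}, applied with $\Delta=\lambda/2$ and exponent $\delta/4$, gives $f_0$ a $(C\lambda^{-\delta/4},\lambda)$-quotient, and Lemma \ref{lem:oracle} applies.

The last statement of the theorem covers K-StoNet, which adds centered noise to each $\bV_i$ in \eqref{eq:knn}. For a tanh network of fixed size and noise variances at most $v$, a second order Taylor expansion in the noise gives $\sup_x|f_0-f|=O(v)$. Hence \eqref{eq:main} holds whenever $v=o(n^{-1/2})$.

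The following standard bound shows that the exponent in \eqref{eq:main} cannot be improved.

\begin{lemma}\label{lem:minimax}
Let $K$ be an RBF kernel on $\mR$, and let the noise be $N(0,1)$. For every $n$ there is an input law $\mu$ under which every estimator has risk at least $cn^{-1/2}$ for some $f_0=\tanh\langle\beta,\phi\rangle$ with $\|\beta\|\le1$. Here $c>0$ is an absolute constant.
\end{lemma}

\subsection{Activations with Branch Points}

The softplus function has logarithmic branch points, so Theorem \ref{thm:main} does not apply to it. The theorem also does not give a vanishing risk when the latent noise has a fixed variance. Both cases are covered by the following weaker condition, at a higher computational cost.

\begin{assump}\label{ass:analytic}
(i) $f(x)=g(\langle\beta_1,\phi(x)\rangle,\ldots,\langle\beta_k,\phi(x)\rangle)$ with all $\|\beta_j\|\le1$;
(ii) for some $r\le1$, the function $g$ is holomorphic and bounded by $M$ near $\{z\in\mathbb C^k:|\mathrm{Re}\,z_j|\le3,\ |\mathrm{Im}\,z_j|\le r\text{ for all }j\}$, and it is real at real points.
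\end{assump}

Both tanh and softplus satisfy $|\psi'|\le4$ on the strip $|\mathrm{Im}\,z|\le1$. Under Assumption \ref{ass:net}-(i), imaginary parts therefore grow by a factor of at most $4R$ per layer. Adding real noise does not change them. So the regression function of such a K-StoNet, with $k$ kernel units and latent noises of bounded mean absolute value, satisfies Assumption \ref{ass:analytic} with $r=(4R)^{-h}$.

\begin{theorem}\label{thm:analytic}
Fix $k$, $r$, $M$ and $\delta\in(0,1/2)$. There is an estimator $\check f$, computed by solving at most $n^{C}$ convex least squares problems, with the following property. For every law of $(X,Y)$ with $|Y|\le1$, and every $f$ satisfying Assumption \ref{ass:analytic},
\[
\mE\{Y-\check f(X)\}^2\le\mE\{Y-f(X)\}^2+Cn^{-1/2+\delta},
\]
where $C$ depends only on $k$, $r$, $M$ and $\delta$.
\end{theorem}

Theorem \ref{thm:analytic} competes with the global optimum even when the model is wrong. Unlike in Theorem \ref{thm:main}, the degree of its polynomial running time grows with the weights.

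\section{Illustrative Examples}\label{sec:examples}

\subsection{A one-hidden-layer example}

Consider one hidden layer of $u$ tanh units, the architecture of the first experiments of \citet{SunLiang2022}, who took $u=5$. Write $f=b+\sum_{j\le u}w_j\tanh V_j$. By \eqref{eq:mult}, $\|V_j\|_\cM\le3R$, so $\sinh V_j$ and $\cosh V_j$ have $\cM$-norm at most $e^{3R}$. Take
\[
Q_*=\prod_{j=1}^u\cosh V_j,\qquad P_*=bQ_*+\sum_{j=1}^uw_j\sinh V_j\prod_{l\ne j}\cosh V_l .
\]
This is a $(2Re^{3Ru},0)$-quotient, and Lemma \ref{lem:oracle} gives
\begin{equation}\label{eq:onelayer}
\mE\|\hat f-f_0\|^2_{L^2(\mu)}\le C(1+\sigma)^3R^4e^{12Ru}\,n^{-1/2}.
\end{equation}
For a fixed width this is the minimax rate with no loss in $n$. The minimax exponent is retained for all widths $u=o(\log n)$.

\subsection{A sphere example}

The second example shows that the denominator is needed, and that the order $\log n$ for the width is the right one. A statistical query algorithm of tolerance $\tau$ does not see the sample. It adaptively chooses functions of $(X,Y)$ with values in $[-1,1]$, and receives their expectations with arbitrary errors of size at most $\tau$ \citep{Kearns1998}. A sample of size $n$ corresponds to $\tau\approx n^{-1/2}$.

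\begin{theorem}\label{thm:lower}
Let $a\ge1$ and $R\ge8$, and let $n$ be large. There is $d\le5a\log n$ such that the following holds when $X$ is uniform on the unit sphere of $\mR^d$ and $K(x,x')=\exp(-\|x-x'\|_2^2)$.
\begin{itemize}
\item[(i)] Suppose an estimator takes values in a linear space of functions that has dimension at most $n^a$ and is chosen without looking at the responses. Then its risk is at least $R^{-2}n^{-40aR^{-2/3}}$ for some network with one tanh unit that satisfies Assumption \ref{ass:net}-(i).
\item[(ii)] Suppose a statistical query algorithm makes at most $n^a$ queries of tolerance $n^{-a}$. Then its worst-case risk obeys the same lower bound for responses in $\{-1,1\}$ and networks with one hidden layer of $d$ tanh units that satisfy Assumption \ref{ass:net}-(i).
\end{itemize}
\end{theorem}

Part (i) applies to SVR and kernel ridge regression with any kernel, even one selected from a list of polynomial length. For large $R$, the KQM therefore improves on all of them by almost the full factor $n^{1/2}$. Part (ii) shows that, for statistical query algorithms of a given polynomial cost, the width condition $u=o(\log n)$ after \eqref{eq:onelayer} cannot be relaxed to $u=O(\log n)$. The hard networks depend on two linear forms only, so they satisfy Assumption \ref{ass:analytic} with $k=2$. For such algorithms, the degree of the running time in Theorem \ref{thm:analytic} must thus grow with $1/r$. The proof combines the alternating construction of \citet{DKKZ2020} with a dimension argument of the kind used by \citet{KMS2020}.

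\section{Prediction Uncertainty Quantification with KQM}\label{sec:uq}

\citet{SunLiang2022} start from a Gaussian process variance in the first layer and propagate it by linearization. We show that a Gaussian process variance controls the error of the whole network, with no linearization.

Let $x_1,\ldots,x_n$ be any fixed design and $x$ any test point. Put $\bg=(G(x_i,x))_{i\le n}$, and
\[
\bw=(w_i)_{i\le n}=(\bG+I)^{-1}\bg,\qquad s^2(x)=G(x,x)-\bg^T(\bG+I)^{-1}\bg .
\]
These are the weights and the posterior variance of Gaussian process regression with kernel $G$ and unit noise variance. The {\it local KQM} minimizes
\begin{equation}\label{eq:local}
\Big\|\sum_{i=1}^nw_i\{Y_iQ(x_i)-P(x_i)\}\,G_{x_i}\Big\|^2+s^2(x)\big(\|P\|^2+\|Q\|^2\big)
\quad\text{subject to}\quad Q(x)=1,
\end{equation}
and it predicts $\tilde f(x)=P(x)$. There is one equality constraint and no inequality, so this requires solving one linear system of size $O(n)$.

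\begin{theorem}\label{thm:uq}
Suppose $Y_i=f_0(x_i)+\epsilon_i$, where the $\epsilon_i$ are independent and centered, with variances at most $\sigma^2$. If $f_0$ has a $(B,n^{-1/2})$-quotient, then with probability at least $1-\alpha$,
\[
|\tilde f(x)-f_0(x)|\le8B^2\big(2+\sigma\alpha^{-1/2}\big)^2\,s(x).
\]
Consequently, under Assumption \ref{ass:net} and for every $\delta>0$, the interval $\tilde f(x)\pm n^{\delta}s(x)$ covers $f_0(x)$ with probability tending to one, uniformly over $f_0\in\cF$, kernels, designs and test points.
\end{theorem}

Up to a constant, $s(x)$ is the minimax error at $x$ over the unit ball of $\cG$ under standard Gaussian noise \citep{Donoho1994}. The interval is thus longer only by the factor $n^\delta$ than the best one for that linear model, although $f_0$ need not belong to $\cG$. Since the test point is arbitrary, the coverage survives any covariate shift. If the noise is $N(0,\sigma^2)$, adding $1.96\sigma$ to the half-width gives a prediction interval whose coverage at each $x$ is at least $0.95-o(1)$.

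\section{Discussion}\label{sec:discussion}

We have shown that the two aims of kernel expansion, the accuracy of the global optimum and a valid error bar, can be met by convex computations up to a factor $n^{o(1)}$. What makes this possible is that the network has few units with poles. The shape of the loss surface plays no role. Theorem \ref{thm:lower} gives a computational reason to prefer the narrow networks that \citet{SunLiang2022} favored for parsimony.

The results have clear limits. The KQM outputs a quotient and not the weights of a network, and we prove nothing about the imputation algorithm itself. Theorem \ref{thm:main} needs a correct or nearly correct model for the conditional mean. For tanh networks with $h\ge2$ hidden layers, our constant is a tower of $h$ exponentials in $O(1/\delta)$. The $o(1)$ in the exponent is then of order $1/\log_hn$, where $\log_h$ is the $h$-fold iterated logarithm. The intervals of Theorem \ref{thm:uq} are conservative. We have not tested the method numerically.

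Two questions seem most natural. The first is whether the rate $n^{-1/2}$ can be attained at every depth with no loss and with moderate constants. The second is whether softplus networks of fixed size can be learned at the minimax exponent in a polynomial time whose degree does not depend on the weights.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:quot}}

A {\it system of denominators} consists of functions $q_1,\ldots,q_J\in\cM$ and positive numbers $\ell=(\ell_1,\ldots,\ell_J)$ such that
\[
\|q_j\|_\cM\le1,\qquad\inf_xq_j(x)\ge e^{-\ell_j}.
\]
We allow $J=0$. Consider formal power series $F=\sum_{\nu\in\mathbb N^J}F_\nu T^\nu$ in commuting variables $T_1,\ldots,T_J$, with coefficients in $\cM$. For $A\ge1$ put
\[
|F|_A=\sum_\nu\|F_\nu\|_\cM\,e^{A\,\nu\cdot\ell}.
\]
The series with $|F|_A<\infty$ form a commutative Banach algebra. The norm of a series does not increase when $A$ is lowered or a denominator is added to the system. Substituting $T_j=1/q_j(x)$ gives a number $F(x)$. This evaluation respects sums and products, and $|F(x)|\le|F|_1$ by \eqref{eq:mult}. We say that $F$ represents the function $x\mapsto F(x)$.

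For $t\ge0$, let $F^t$ be the part of $F$ with $\nu\cdot\ell\le t$. Then
\begin{equation}\label{eq:tail}
|F-F^t|_{A'}\le|F|_A\,e^{-(A-A')t},\qquad1\le A'\le A .
\end{equation}
Define $Q=\prod_jq_j^{\lfloor t/\ell_j\rfloor}$ and $P=\sum_{\nu\cdot\ell\le t}F_\nu\prod_jq_j^{\lfloor t/\ell_j\rfloor-\nu_j}$. All the exponents are nonnegative, so $P,Q\in\cM$, and
\begin{equation}\label{eq:trunc}
F^t(x)=\frac{P(x)}{Q(x)},\qquad\|P\|_\cM\le|F|_A,\qquad\|Q\|_\cM\le1,\qquad Q(x)\ge e^{-Jt}.
\end{equation}

The next lemma is the main step. It shows that a division lowers $A$ by a factor that does not depend on the divisor.

\begin{lemma}\label{lem:div}
Let $A'\ge1$, $A\ge(J+3)A'$ and $N\ge2$. Suppose that $|F|_A\le N$ and that $F(x)\ge1/N$ for all $x$. Then one denominator can be added to the system so that $1/F(x)$ is represented by a series $H$ with $|H|_{A'}\le(2N^2)^A$.
\end{lemma}

\begin{proof}
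Let $t=\log(2N^2)$ and $E=F-F^t$, and take $P,Q$ from \eqref{eq:trunc}. Since $A-A'\ge1$, \eqref{eq:tail} gives $|E(x)|\le Ne^{-t}=1/(2N)$. Hence $F^t(x)\ge1/(2N)$ and $P(x)\ge e^{-Jt}/(2N)$. Therefore
\[
q_{J+1}=P/N,\qquad\ell_{J+1}=(J+1)t
\]
is an admissible denominator. The series $U=(Q/N)\,T_{J+1}$ represents $1/F^t(x)$, and $|U|_{A'}\le e^{A'(J+1)t}/N$. By \eqref{eq:tail},
\[
|EU|_{A'}\le e^{-\{A-(J+2)A'\}t}\le e^{-t}\le1/2 .
\]
So $H=U\sum_{l\ge0}(-EU)^l$ converges, with $|H|_{A'}\le2|U|_{A'}\le e^{At}$. Its value at $x$ is
\[
\frac{U(x)}{1+E(x)U(x)}=\frac1{F^t(x)+E(x)}=\frac1{F(x)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quot}]
Set $A_u=2+u/\delta$ and $A_j=(j+3)A_{j+1}$ for $j=u-1,\ldots,0$. We start from the empty system and represent the units layer by layer. When the system has $j$ denominators, norms are taken with $A=A_j$. Norm bounds obtained earlier remain valid as the system grows.

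Let $N_0=\sqrt2$. For $i\ge2$, suppose that the outputs of layer $i-1$ are represented by series of norm at most $N_{i-1}$. By Assumption \ref{ass:net}-(i), and by \eqref{eq:mult} when $i=1$, each coordinate $V$ of $\bV_i$ is represented by a series of norm at most $\varrho=R(1+N_{i-1})$. Choose $N'\ge2$ so large that, for every activation in the list, the Taylor coefficients $c_l$ of $\psi_1$ and of $\psi_2$ satisfy $\sum_l|c_l|\varrho^l\le N'$, and $\psi_2\ge1/N'$ on $[-\varrho,\varrho]$. Substituting into the Taylor series represents $\psi_1(V)$ and $\psi_2(V)$ with norm at most $N'$.

For each unit of the layer with $\psi_2\not\equiv1$, in turn, apply Lemma \ref{lem:div} to $\psi_2(V)$ with $(A,A')=(A_j,A_{j+1})$, where $j$ is the current number of denominators. This happens at most $u$ times in the whole network. All outputs of layer $i$ are then represented with norm at most
\begin{equation}\label{eq:rec}
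N_i=N'(2N'^2)^{A_0}.
\end{equation}

In the end $f$ is represented, with $J\le u$ denominators, by a series $F$ with $|F|_{A_u}\le N:=R(1+N_h)$. The number $N$ depends only on the quantities named in the theorem. Take $t=\log(N/\Delta)/(A_u-1)$. By \eqref{eq:tail} with $A'=1$, we have $|f(x)-F^t(x)|\le\Delta$ for all $x$. With $P,Q$ from \eqref{eq:trunc}, the pair $P_*=e^{ut}P$, $Q_*=e^{ut}Q$ satisfies \eqref{eq:quot} with $B=Ne^{ut}\le N^{1+\delta}\Delta^{-\delta}$.
\end{proof}

For tanh one can take $N'=e^{\varrho}$, and $A_0=O(1/\delta)$ as $\delta\to0$. Then \eqref{eq:rec} gives the tower mentioned in Section \ref{sec:discussion}.

\subsection{Proofs of Lemma \ref{lem:oracle} and Theorem \ref{thm:uq}}

Both proofs use one deterministic lemma. Let $(P_*,Q_*)$ satisfy the first three conditions in \eqref{eq:quot}, so that $B\ge1$, and put $f_*=P_*/Q_*$. Given points $x_i$, responses $Y_i$, weights $w_i$ and $\lambda>0$, define
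\[
S(P,Q)=\sum_iw_i\{Y_iQ(x_i)-P(x_i)\}G_{x_i},\qquad
L(P,Q)=\|S(P,Q)\|^2+\lambda^2(\|P\|^2+\|Q\|^2).
\]
Let $Z$ be the Hilbert--Schmidt norm of the operator $\mathsf Z=\sum_iw_i\{Y_i-f_*(x_i)\}\,G_{x_i}\otimes G_{x_i}$ on $\cG$, and let $\zeta=1+Z/\lambda$.

\begin{lemma}\label{lem:det}
Suppose $L(P,Q)\le L(P_*,Q_*)$. Put $\rho=f_*Q-P$ and $W=Q_*\rho$. Then $W\in\cG$, and
\[
\|Q\|\le2B\zeta,\qquad\|W\|\le3B^2\zeta,\qquad
\Big\|\sum_iw_i\rho(x_i)G_{x_i}\Big\|\le2B\lambda\zeta^2 .
\]
\end{lemma}

\begin{proof}
We have $S(P,Q)=\mathsf ZQ+\sum_iw_i\rho(x_i)G_{x_i}$. In particular $S(P_*,Q_*)=\mathsf ZQ_*$, so \eqref{eq:mult} gives
\[
L(P_*,Q_*)\le2B^2Z^2+4B^2\lambda^2\le4B^2\lambda^2\zeta^2 .
\]
Hence $\|S(P,Q)\|\le2B\lambda\zeta$ and $\|P\|^2+\|Q\|^2\le4B^2\zeta^2$. Since $W=P_*Q-Q_*P$, we get $\|W\|\le B(\|P\|+\|Q\|)\le3B^2\zeta$. The last norm in the lemma is at most $\|S(P,Q)\|+Z\|Q\|\le2B\zeta(\lambda+Z)$.
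\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Take $x_i=X_i$, $w_i=1/n$, and a $(B,\lambda)$-quotient of $f_0$. The pair $(P_*,Q_*)$ is feasible for \eqref{eq:qp}, so Lemma \ref{lem:det} applies to $(\hat P,\hat Q)$. Since $1\le Q_*\le B$, we have $\rho^2\le W^2\le B\rho W$ pointwise. Therefore
\[
\frac1n\sum_iW(X_i)^2\le B\Big\langle W,\frac1n\sum_i\rho(X_i)G_{X_i}\Big\rangle\le6B^4\lambda\zeta^3 .
\]
To pass from the sample to $\mu$, define
\[
Z_1=\Big\|\frac1n\sum_iG_{X_i}\otimes G_{X_i}-\mE\,G_X\otimes G_X\Big\|_{\rm HS},\qquad
Z_2=\sup_{\|F\|\le1}\Big\{\int F_+\,d\mu-\frac1n\sum_iF_+(X_i)\Big\},
\]
where $F_+=\max(F,0)$. Both depend on the inputs only. A variance computation gives $\mE Z_1\le n^{-1/2}$. Symmetrization and the contraction inequality give $\mE Z_2\le4n^{-1/2}$. Now
\[
\int\rho^2d\mu\le\int W^2d\mu\le6B^4\lambda\zeta^3+9B^4\zeta^2Z_1 .
\]
The function $1-\hat Q$ has norm at most $4B\zeta$ and is nonpositive on the sample. Hence
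\[
\mu(\hat Q<1/2)\le2\int(1-\hat Q)_+\,d\mu\le8B\zeta Z_2 .
\]
Where $\hat Q\ge1/2$, we have $|\hat f-f_0|\le|\hat P/\hat Q-f_0|\le2|\rho|+\lambda$. Elsewhere $|\hat f-f_0|\le1$. It follows that
\begin{equation}\label{eq:risk}
\|\hat f-f_0\|_{L^2(\mu)}^2\le2\lambda^2+B^4\zeta^3(48\lambda+72Z_1+8Z_2).
\end{equation}

Finally, $Z\le\lambda+Z_0$, where $Z_0=\|n^{-1}\sum_i\xi_i\|_{\rm HS}$ and $\xi_i=\{Y_i-f_0(X_i)\}G_{X_i}\otimes G_{X_i}$. Given the inputs, the $\xi_i$ are independent and centered, and their norms have fourth moments at most $\sigma^4$. Expanding the fourth power gives $\mE(Z_0^4\mid X_1,\ldots,X_n)\le3\sigma^4/n^2$. As $\lambda\ge n^{-1/2}$, this yields $\mE(\zeta^3\mid X_1,\ldots,X_n)\le(2+2\sigma)^3$. Take expectations in \eqref{eq:risk}, first given the inputs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uq}]
Write $s=s(x)$. Expanding the square shows that
\begin{equation}\label{eq:gp}
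s^2=\Big\|G_x-\sum_iw_iG_{x_i}\Big\|^2+\sum_iw_i^2 .
\end{equation}
The pair $(P_*,Q_*)/Q_*(x)$ is feasible for \eqref{eq:local}, and its objective is at most $L(P_*,Q_*)$. So Lemma \ref{lem:det} applies to the minimizer, with $\lambda=s$. Since $Q(x)=1$, we have $\rho(x)=f_*(x)-\tilde f(x)$. By \eqref{eq:gp},
\[
|\rho(x)|\le|W(x)|\le s\|W\|+\Big|\Big\langle Q_*,\sum_iw_i\rho(x_i)G_{x_i}\Big\rangle\Big|
\le3B^2\zeta s+2\sqrt2B^2\zeta^2s\le6B^2\zeta^2s .
\]
Next, $1=\langle1,G_x-\sum_iw_iG_{x_i}\rangle+\sum_iw_i\le\sqrt{n+2}\,s$. Hence $|f_*(x)-f_0(x)|\le n^{-1/2}\le2s$, and the total error is at most $8B^2\zeta^2s$.

It remains to bound $\zeta$. We have
\[
Z\le n^{-1/2}\sum_i|w_i|+\Big\|\sum_iw_i\epsilon_i\,G_{x_i}\otimes G_{x_i}\Big\|_{\rm HS}.
\]
By \eqref{eq:gp}, the first term is at most $s$, and the second has second moment at most $\sigma^2s^2$. Chebyshev's inequality gives $\zeta\le2+\sigma\alpha^{-1/2}$ with probability at least $1-\alpha$. For the last claim, use Theorem \ref{thm:quot} to take $B=Cn^{\delta/8}$, and let $\alpha=n^{-\delta/2}$.
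\end{proof}

\subsection{Proof of Lemma \ref{lem:minimax}}

\begin{proof}
Let $\mu$ be uniform on $d=\lceil\sqrt n\rceil$ points, so far apart that all eigenvalues of their Gram matrix under $K$ are at least $1/2$. For each $\omega\in\{-1,1\}^d$, the minimum norm interpolant of the values $\omega_j/\sqrt{2d}$ has norm at most $1$. Let $f_\omega$ be its hyperbolic tangent. Flipping one sign changes $f_\omega$ at one support point, by at least $c/d^2$ in squared $L^2(\mu)$ distance. It changes the law of the sample by at most $n/d^2\le1$ in Kullback--Leibler divergence. Assouad's lemma gives a minimax risk of at least $c'/d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:analytic}}

\begin{proof}
Split the sample into three nearly equal parts, and let $\theta=(r/4)^{1+4/\delta}$. We may assume that $n$ is large.

{\it The estimator.} A {\it candidate} is a $k$-tuple $(\hat\beta_j)$ with $\|\hat\beta_j\|\le2$, in which each $\hat\beta_j$ is a sum of at most $\theta^{-2}$ terms $\pm\theta\phi(X_i)$ from the first part. There are at most $(2n+1)^{k/\theta^2}$ candidates. Enumerations of this kind go back to \citet{BDS2000}. Divide $[-2,2]^k$ into $\lceil4/\theta\rceil^k$ equal cubes. A candidate partitions $\cX$ into cells, according to the cube that contains $\hat z(x)=(\langle\hat\beta_j,\phi(x)\rangle)_{j\le k}$.

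For each candidate, compute the least squares fit on the second part over the ball of radius $n^{\delta/2}$ in the RKHS of the kernel $G(x,x')\,1\{x\text{ and }x'\text{ lie in the same cell}\}$. Clip the fits to $[-1,1]$. Let $\check f$ be the one with the smallest squared error on the third part.

{\it A good candidate.} Fix $f$, and let $z(x)=(\langle\beta_j,\phi(x)\rangle)_{j\le k}$. Start from $\hat\beta_j=0$. While some $X_i$ in the first part has $|\langle\beta_j-\hat\beta_j,\phi(X_i)\rangle|>\theta$, add $\pm\theta\phi(X_i)$ to $\hat\beta_j$, with the sign of that inner product. Each step lowers $\|\beta_j-\hat\beta_j\|^2$ by at least $\theta^2$. The process therefore ends with a candidate for which $\|z-\hat z\|_\infty\le\theta$ on the first part.

A candidate is determined by at most $k/\theta^2$ points and is independent of the other points. A union bound over the candidates, as in \citet{LW1986}, shows that with probability at least $1-1/n$ the candidate just found satisfies
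\begin{equation}\label{eq:bad}
\mu\big(\|z-\hat z\|_\infty>\theta\big)\le C(\log n)/n .
\end{equation}

{\it A good function in its ball.} Let $D=\lceil\delta\log n/\{8\log(4/r)\}\rceil$. On each cell, let $\bar f(x)$ be the degree $D$ Taylor polynomial of $g$ at the center $c$ of the cube, evaluated at $z(x)$. By Cauchy's estimates, the coefficient of $(z-c)^\nu$ is at most $Mr^{-|\nu|}$ in absolute value. If $\|z(x)-\hat z(x)\|_\infty\le\theta$, then $\|z(x)-c\|_\infty\le2\theta$, and
\[
|\bar f(x)-f(x)|\le M\sum_{|\nu|>D}(2\theta/r)^{|\nu|}\le2^kM(4\theta/r)^D\le2^kMn^{-1/2}.
\]
By \eqref{eq:mult}, $\|z_j-c_j\|_\cM\le4$. So each Taylor polynomial has $\cM$-norm at most $M(D+1)^k(4/r)^D$. The number of cells is bounded, and hence $\bar f$ has RKHS norm at most $Cn^{\delta/8}(\log n)^k\le n^{\delta/2}$. In particular $|\bar f|\le n^{\delta/2}$ everywhere. With \eqref{eq:bad}, this gives
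\[
\mE\{Y-\bar f(X)\}^2\le\mE\{Y-f(X)\}^2+Cn^{-1/2}+Cn^{\delta-1}\log n .
\]

Least squares over an RKHS ball of radius $B\ge1$, with responses and kernel bounded by $1$, has expected excess risk at most $CB^2n^{-1/2}$ over the best element of the ball \citep{BM2002}. Clipping does not increase the risk. By Hoeffding's inequality, the selection on the third part costs at most $C\{(\log n)/n\}^{1/2}$. The failure of \eqref{eq:bad} contributes at most $4/n$. Adding these terms completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $d$ be the smallest odd integer with $2^{d-2}\ge10n^{3a}$. Then $d\le5a\log n$ for large $n$. On the sphere, $K(x,x')-2e^{-2}\langle x,x'\rangle$ is positive semidefinite. So for a unit vector $v$, the function $x\mapsto R\langle v,x\rangle/2$ has norm at most $R$ in the RKHS of $K$. From now on, norms and inner products of functions are those of $L^2(\mu)$. Put
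\[
f(x)=\tanh(Rx_1/2),\qquad
g(x)=\frac1d\sum_{j=0}^{d-1}(-1)^j\tanh\Big\{\frac R2\Big(x_1\cos\frac{\pi j}d+x_2\sin\frac{\pi j}d\Big)\Big\}.
\]
All rotations of $f$ and $g$ satisfy Assumption \ref{ass:net}-(i).

{\it The size of $g$.} Write $(x_1,x_2)=r(\cos\vartheta,\sin\vartheta)$ and $\varrho=Rr/2$, and expand $\tanh(\varrho\cos\vartheta)=\sum_lc_l(\varrho)\cos l\vartheta$. Since tanh and $d$ are odd, $g$ is also the average of the same terms over $0\le j<2d$. Hence $g$ is the orthogonal projection of $f$ on the angular frequencies that are odd multiples of $d$. In particular, $g$ is orthogonal to all polynomials of degree less than $d$.

We use the expansion $\tanh y=\sum_{j\ge0}2y/(y^2+p_j^2)$, with $p_j=(j+\frac12)\pi$. For $\gamma=\operatorname{arsinh}(p/\varrho)$, summing a geometric series gives
\[
\frac{2\varrho\cos\vartheta}{\varrho^2\cos^2\vartheta+p^2}
=\frac4{\sqrt{\varrho^2+p^2}}\sum_{l\ \mathrm{odd}}(-1)^{(l-1)/2}e^{-l\gamma}\cos l\vartheta .
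\]
All the poles contribute to $c_d(\varrho)$ with the same sign. Keeping only $j=0$, we get $|c_d(\varrho)|\ge4e^{-\pi d/(2\varrho)}/(\varrho+2)$. Also $\mu(r\ge r_0)=(1-r_0^2)^{(d-2)/2}\ge e^{-dr_0^2}$ for $r_0\le1/2$. With $r_0=R^{-1/3}$, it follows that
\begin{equation}\label{eq:size}
\|g\|^2\ge\tfrac12\mE\,c_d(\varrho)^2\ge8R^{-2}e^{-(2\pi+1)dR^{-2/3}}\ge8R^{-2}n^{-40aR^{-2/3}}.
\end{equation}

{\it Random rotations.} Let $F_j$ denote the component of a function $F$ in the spherical harmonics of degree $j$, and let $N_j$ be the dimension of that space. For $j\ge d$ we have $N_j\ge\binom{j+d-2}{d-2}\ge2^{d-2}$. If $O$ is a uniformly random orthogonal matrix, Schur's orthogonality relations give
\begin{equation}\label{eq:schur}
\mE\langle H,F\circ O\rangle^2=\sum_j\|H_j\|^2\|F_j\|^2/N_j .
\end{equation}

{\it Part (i).} Let the regression function be $f\circ O$. The linear space $\mathcal V$ used by the estimator is independent of $O$. Sum \eqref{eq:schur} over an orthonormal basis $(H^l)$ of $\mathcal V$, and put $t_j=\sum_l\|H_j^l\|^2\le\min(N_j,n^a)$. Given $\mathcal V$,
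\[
\mE\,\mathrm{dist}(f\circ O,\mathcal V)^2=\sum_j\|f_j\|^2(1-t_j/N_j)\ge\frac12\sum_{j\ge d}\|f_j\|^2\ge\frac12\|g\|^2 .
\]
The last step holds because $g$ is the projection of $f$ on a subspace orthogonal to all harmonics of degree less than $d$. Some rotation attains at least the average risk, and \eqref{eq:size} applies.

{\it Part (ii).} Let $Y\in\{-1,1\}$ have conditional mean $g(OX)$, and fix the random seed of the algorithm. A query has the form $H'(x)+yH(x)$ with $|H|\le1$, and its expectation is $\mE H'(X)+\langle H,g\circ O\rangle$. Consider the run in which every query is answered by $\mE H'(X)$. Its queries and its output $\hat f$ do not depend on $O$.

By \eqref{eq:schur} and Chebyshev's inequality, the probability that some answer is off by more than $n^{-a}$ is at most $n^{3a}2^{2-d}\le1/10$. Likewise, $|\langle\hat f,g\circ O\rangle|>\|\hat f\|\|g\|/2$ has probability at most $4\cdot2^{2-d}\le4/10$. So with probability at least $1/2$, the run is valid and $\|\hat f-g\circ O\|^2\ge\frac34\|g\|^2$. The worst-case risk is thus at least $\frac38\|g\|^2$, and \eqref{eq:size} applies.
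\end{proof}

\end{document}
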